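\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\renewcommand{\d}{{\rm d}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathds{1}}

\title{Pathwise domination of Wasserstein contractive Markov chain Monte Carlo by independent sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
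We prove that the whole error sequence of a Wasserstein contractive Markov chain, observed through Lipschitz functions, is dominated in convex order by an explicit iid sequence. Equivalently, the error sequence is a conditional expectation of an iid sequence. The dominating law depends only on the contraction time of the chain and on the concentration of its target. No assumption is made on reversibility, irreducibility, the dimension or the tails of a single transition. Hence every upper bound for a convex functional of independent symmetric variables carries over to these chains, up to a universal scaling factor. As an application we determine, up to constants, the smallest pathwise rate of convergence at a given confidence level, for ergodic averages and for the median of means estimator.
\end{abstract}

\noindent
\textbf{MSC classification:} 60J05, 60E15, 60J22, 65C05

\noindent
\textbf{Keywords:} Markov chain Monte Carlo, convex order, Wasserstein contraction, pathwise error bound, median of means estimator

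\section{Introduction}

Markov chain Monte Carlo (MCMC) approximates an integral $\pi(f)$ by averaging $f$ along a Markov chain $(X_n)_{n\in\N}$ with invariant distribution $\pi$. The error after $n$ steps is $S_n/n$, where
\[
Y_k=f(X_k)-\pi(f),\qquad S_n=Y_1+\dots+Y_n .
\]
In practice one sees a single realisation, and uses it to decide when to stop and how much to discard. This calls for bounds which hold along the whole path, such as
\begin{equation}\label{equ:pathwise}
|S_n(\omega)|/n\le C(\omega)\,r_n\qquad\text{for all } n\ge N .
\end{equation}
Hofstadler \cite{Hof26} studied \eqref{equ:pathwise} for Lipschitz $f$ and for chains which contract a Wasserstein distance. He showed, for instance, that $r_n=\log(n)/\sqrt n$ and $C(\omega)=1$ are admissible outside an event of probability $c/\log(N)$, and that taking a median of independent runs makes this event smaller. He asked whether there are optimal rates, and whether an $L^2$-spectral gap can replace the contraction.

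We approach these questions through a more basic one. A common rule of thumb says that $n$ steps of a chain with contraction time $\Lambda$ are worth $n/\Lambda$ independent samples. Is this true for the entire path, and for all ways of measuring its error at once? The smallest $C(\omega)$ in \eqref{equ:pathwise} is a convex function of the sequence $(Y_k)$. So are the worst error over all burn-in periods, the worst error over any family of weighted averages, and every norm of the path. The natural formulation is therefore a comparison in convex order.

Our main result, Theorem~\ref{thm:main}, gives such a comparison. There is a universal constant $K$ such that, for every stationary Wasserstein contractive chain and every $1$-Lipschitz $f$,
\begin{equation}\label{equ:intro_main}
\E F(Y_1,\dots,Y_n)\le \E F(KZ_1,\dots,KZ_n)\quad\text{for all $n$ and all convex } F\colon\R^n\to\R .
\end{equation}
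The variables $Z_k$ are iid. Each one vanishes with probability $1-1/\Lambda$, and otherwise equals $\pm\Lambda J$ with a fair sign. The law of $J$ is computed from the concentration of Lipschitz functions under $\pi$, for which a square integrable tail bound suffices, see Section~\ref{subsec:dominating}. An arbitrary initial distribution costs one additive term.

Most earlier results concern one functional at a time, usually the sum $S_n$. For contractive chains, concentration inequalities were proved in \cite{DGW04,JO10} under uniform bounds on the fluctuations of a single transition. Moment and tail bounds under drift conditions are in \cite{AB15,DMNSS23}, under spectral or resolvent conditions in \cite{Pau15,HL24,Zhu26}, and under mixing conditions in \cite{MPR11,Rio17}. Strong invariance principles \cite{BLW14,CDM18} and time-uniform limit theory \cite{GL26} do describe the path, but asymptotically and with an additive error.

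Comparison theorems are closer to \eqref{equ:intro_main}. Hoeffding \cite{Hoe63} compared sampling with and without replacement, and Shao \cite{Sha00} compared sums of negatively associated variables, and their maxima, with independent ones. Le\'on and Perron \cite{LP04} bounded the Laplace transform of $S_n$ for reversible chains by means of a two-state chain. Van Handel \cite{vH25} proved that every sub-Gaussian vector is dominated in convex order by a Gaussian one. In our setting a Gaussian sequence cannot work, even when $\pi$ has Gaussian tails, see Proposition~\ref{prop:weibull}. We know of no earlier result like \eqref{equ:intro_main} under contraction alone.

We now describe the proof. Random thinning reduces the problem to chains which contract strongly in one step. A martingale decomposition in the spirit of Gordin \cite{Gor69} reduces it further to martingale differences. If their conditional laws had uniformly bounded tails, they could be replaced by independent variables one at a time, as in \cite{KW92}. The difficulty is that only the \emph{stationary} law has controlled tails. An event of probability $e^{-L}$ may be foreseeable about $L$ steps in advance, and this can happen for all $L$ simultaneously. We therefore add larger and larger values by an induction over scales. Each step uses blocks separated by gaps, somewhat like the Cantor-type blocking of \cite{MPR11}. Convexity lets us recover the gaps by averaging over shifts, and lets us replace a block containing a rare value by a single spike. The factors lost in these steps have a finite product.

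The main contributions are the following.
\begin{itemize}
\item[1)] We prove \eqref{equ:intro_main}, see Theorem~\ref{thm:main}. Equivalently, $(Y_k)$ is a conditional expectation of $(KZ_k)$, see Corollary~\ref{cor:coupling}.
\item[2)] For \emph{every} rate $r_n$, the random constant in \eqref{equ:pathwise} is dominated by its iid counterpart, see Corollary~\ref{cor:weights}.
\item[3)] Under a tail condition of order $p>2$ we find the smallest pathwise rate for the mean and for the median of means, with a matching lower bound, see Theorem~\ref{thm:rates}. The upper bound also holds under an $L^2$-spectral gap, see Remark~\ref{rem:gap}. This addresses both questions of \cite{Hof26}.
\end{itemize}

Section~\ref{sec:prelim} fixes notation and constructs the dominating sequence. Section~\ref{sec:martingale} contains the comparison theorem for martingale differences, which is the core of the paper. The main result is deduced in Section~\ref{sec:main}. Section~\ref{sec:stability} treats pathwise rates and concrete algorithms.

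\section{Contractive chains and the convex order}\label{sec:prelim}

\subsection{Preliminaries and notation}

We use the setting of \cite{Hof26}. The state space $\cX$ is Polish, $d$ is a lower semi-continuous metric on $\cX$, and $\cW$ is the $1$-Wasserstein distance for $d$. Lipschitz functions are assumed measurable, and $\norm{g}_d$ is the Lipschitz constant of $g$. The chain $(X_n)_{n\in\N}$ has kernel $P$, invariant distribution $\pi$ and initial distribution $\nu$, that is, $X_1\sim\nu$. We assume that the eccentricity $E_1(x)=\int d(x,y)\pi(\d y)$ is finite, and write $\varepsilon_p=\norm{E_1}_{L^p(\pi)}$. Set
\[
\tau(P)=\sup_{x\ne y}\frac{\cW(P(x,\cdot),P(y,\cdot))}{d(x,y)} .
\]
Then $\norm{Pg}_d\le\tau(P)\norm{g}_d$ and $\tau(PP')\le\tau(P)\tau(P')$. The chain is \emph{Wasserstein contractive} if $\tau(P)<\infty$ and $\tau(P^m)<1$ for some $m$. We call any finite number
\[
\Lambda\ge\sum_{l=0}^\infty\tau(P^l)
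\]
a \emph{contraction time}. The term $l=0$ shows that $\Lambda\ge1$. Summing the inequality $2\tau(P^l)^{1/2}\le\tau(P^i)+\tau(P^{l-i})$ over $0\le i\le l$ gives
\begin{equation}\label{equ:tau_decay}
\tau(P^l)\le\Lambda^2/(l+1)^2 .
\end{equation}

We write $\E[U;A]=\E[U\one_A]$ and $x_+=\max\{x,0\}$. Unless stated otherwise, $a\lesssim b$ means that $a\le cb$ for a universal constant $c$. Throughout, $\sigma,\sigma_1,\sigma_2,\dots$ are fair signs and $\zeta,\zeta_1,\zeta_2,\dots$ are standard exponential variables, all independent.

\subsection{The convex order}

For integrable random vectors $U,W$ in $\R^n$ we write $U\preceq W$ if $\E F(U)\le\E F(W)$ for all convex $F$. It suffices to test Lipschitz convex functions, and even a fixed countable family of them. We say that $U\preceq W$ \emph{given} $\mathcal G$ if, almost surely, the conditional law of $U$ given $\mathcal G$ is dominated by the unconditional law of $W$. The following facts are standard.

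\begin{lem}\label{lem:order}
\begin{itemize}
\item[(i)] $\E[U\mid\mathcal G]\preceq U$ for every $\sigma$-algebra $\mathcal G$.
\item[(ii)] If $U\preceq aW$ and $U'\preceq a'W$ with $a,a'>0$, then $U+U'\preceq(a+a')W$, whatever the joint law of $U$ and $U'$.
\item[(iii)] Let $W^1,\dots,W^k$ be independent. Suppose that $U^i\preceq W^i$ given $\mathcal G_i$, where $U^1,\dots,U^{i-1}$ are $\mathcal G_i$-measurable. Then $(U^1,\dots,U^k)\preceq(W^1,\dots,W^k)$.
\item[(iv)] If $U$ and $W$ have independent symmetric coordinates, and each $|U_k|$ is stochastically smaller than $|W_k|$, then $U\preceq W$.
\item[(v)] For centred $U$ and $W$ it suffices to test convex $F$ with $F\ge0=F(0)$. These satisfy $F(aw)\ge aF(w)$ for $a\ge1$.
\end{itemize}
\end{lem}

\begin{proof}
Parts (i) and (ii) follow from Jensen's inequality. For (iii), replace $U^i$ by $W^i$ in the order $i=k,\dots,1$. For (iv), note that $\E F(\sigma_1a_1,\dots,\sigma_na_n)$ is even and convex in each $a_k$, hence non-decreasing in $|a_k|$. For (v), subtract a supporting affine function at the origin.
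\end{proof}

\subsection{The dominating sequence}\label{subsec:dominating}

\begin{defi}\label{def:profile}
A random variable $\xi\ge0$ is a \emph{profile} of $\pi$ if
\begin{equation}\label{equ:normalisation}
0<(\E\xi^2)^{1/2}\le2\,\E\xi<\infty
\end{equation}
and, for all $r\ge0$ and all $g$ with $\norm g_d\le1$,
\begin{equation}\label{equ:profile}
\pi\big((|g-\pi(g)|-r)_+\big)\le\E(\xi-r)_+ .
\end{equation}
\end{defi}

Condition \eqref{equ:profile} holds if $\PP[\xi>t]$ bounds $\pi(|g-\pi(g)|>t)$ for all $t$. Condition \eqref{equ:normalisation} is a normalisation: it can be enforced by replacing a square integrable $\xi$ with $\xi+(\E\xi^2)^{1/2}$. In particular, if $\varepsilon_2<\infty$, then $E_1(X)+\varepsilon_2$ with $X\sim\pi$ is a profile. In high dimensions there are often much smaller ones.

Let $Q\colon[0,\infty)\to[0,\infty)$ be non-decreasing and such that $Q(\zeta)$ has the law of $\xi$. Define
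\[
H(x)=\int_0^xQ(y)\,\d y,\qquad J=H(\zeta),\qquad J_k=H(\zeta_k).
\]
Let $B_k$ be Bernoulli variables with mean $1/\Lambda$, independent of each other and of everything else. The \emph{dominating sequence} is
\begin{equation}\label{equ:Z}
Z_k=\Lambda B_k\sigma_kJ_k,\qquad k\in\N .
\end{equation}
To interpret $J$, think of an excursion which survives for time $\Lambda x$ with probability $e^{-x}$ and has by then reached the height $Q(x)$. Its area is $\Lambda J$.

Integration by parts gives $\E J^p=p\,\E[J^{p-1}Q(\zeta)]$. By H\"older's inequality, applied first with $Q$ truncated, it follows that for $p\ge1$
\[
\E J=\E\xi,\qquad \E|Z_1|^p\le p^p\Lambda^{p-1}\E\xi^p .
\]

\begin{example}
If $\xi$ is constant, then $J$ is exponential. If $Q(x)$ grows like $x^{1/\alpha}$, so that $\xi$ has tails of type $\exp(-t^\alpha)$, then $J$ has tails of type $\exp(-t^{\alpha/(1+\alpha)})$. If $\xi$ has tails of order $t^{-p}$, then so has $J$.
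\end{example}

The proofs use the following quantities, where $r\ge0$ and $i\in\N_0$:
\begin{gather*}
s=\E\xi,\qquad\beta(r)=\E(\xi-r)_+,\qquad T_i=\int_i^\infty Q(y)e^{-y}\,\d y,\\
q_i=e^iT_i,\qquad h_i=q_0+\dots+q_i .
\end{gather*}

\begin{lem}\label{lem:q}
Let $\xi\ge 0$ satisfy \eqref{equ:normalisation}. Then $s=q_0\le q_1\le\cdots$, and
\[
q_{i+1}\le eq_i,\qquad h_{i+1}\le4h_i,\qquad Q(i)\le q_i,\qquad\beta(q_i)\le T_i .
\]
Moreover, for every integer $\lambda\ge3$,
\begin{equation}\label{equ:J_lower}
\E\big[(12J-h_\lambda)_+\,;\,\lambda<\zeta\le4\lambda\big]\ge T_\lambda .
\end{equation}
\end{lem}

\begin{proof}
The function $q(x)=e^x\int_x^\infty Q(y)e^{-y}\d y=\E Q(x+\zeta)$ is non-decreasing and at least $Q(x)$, while $e^{-x}q(x)$ is non-increasing. Together with $\beta(q_i)\le\beta(Q(i))\le T_i$, this gives the first assertions.

Since $q'=q-Q$ almost everywhere, we have $h_\lambda\le\int_0^\lambda q(x)\d x+q_\lambda\le H(\lambda)+2q_\lambda$. By the Cauchy--Schwarz inequality and \eqref{equ:normalisation}, $T_{3\lambda}\le2se^{-3\lambda/2}\le T_\lambda/2$. Hence
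\[
\E[J-H(\lambda);\lambda<\zeta\le4\lambda]=\int_\lambda^{4\lambda}Q(y)(e^{-y}-e^{-4\lambda})\,\d y\ge\frac{T_\lambda-T_{3\lambda}}2\ge\frac{T_\lambda}4 .
\]
So the left hand side of \eqref{equ:J_lower} is at least $3T_\lambda-2q_\lambda e^{-\lambda}=T_\lambda$.
\end{proof}

\section{Domination of martingale differences}\label{sec:martingale}

No Markov chain appears in this section. We fix $\theta=e^{-3}$ and a random variable $\xi\ge0$ which satisfies \eqref{equ:normalisation}.

\begin{thm}\label{thm:martingale}
Let $(D_k)_{k\in\Z}$ and $(V_k)_{k\in\Z}$ be adapted to a filtration $(\cF_k)_{k\in\Z}$ and vanish unless $1\le k\le n$. Assume that $|D_k|\le V_k$, that $D_k$ is conditionally symmetric given $\cF_{k-1}$, and that
\begin{equation}\label{equ:forgetting}
\E[(V_{k+l}-r)_+\mid\cF_k]\le\beta(r)+\theta^lV_k\qquad\text{for all }k\in\Z,\ l\in\N,\ r\ge0 .
\end{equation}
Then $(D_k)_{k=1}^n\preceq K(\sigma_kJ_k)_{k=1}^n$ with a universal constant $K$.
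\end{thm}

\subsection{Large sums within a block}

We first bound the contribution of one coordinate on the event that a whole block has a large sum. It is essential that the bound carries no factor depending on the length of the block. In this lemma $(q_i)$ may be any non-decreasing sequence with $q_0=s$, and $T_i=e^{-i}q_i$ and $h_i=q_0+\dots+q_i$ are formed from it.

\begin{lem}\label{lem:block}
Let $U_1,\dots,U_m\ge0$ be adapted. Suppose that, for all $i\in\N_0$ and all $k,l\in\N$ for which the variables are defined,
\begin{align*}
\E U_k&\le2s, & \E[U_{k+l}\mid\cF_k]&\le s+\theta^lU_k,\\
\E(U_k-q_i)_+&\le2T_i, & \E[(U_{k+l}-q_i)_+\mid\cF_k]&\le T_i+\theta^lU_k .
\end{align*}
Let $\lambda\in\N_0$ and $u=sm/\theta+2h_\lambda$. Then, for every $k$,
\[
\E[U_k\,;\,U_1+\dots+U_m>5u]\lesssim T_\lambda .
\]
\end{lem}

\begin{proof}
Put $M_k=U_1+\dots+U_k$, $M_0=0$ and $h_{-1}=0$. Since $x\le2(x-q_i)$ for $x>2q_i$,
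\begin{equation}\label{equ:large_values}
\E[U_k;U_k>2q_i]\le4T_i\le4q_\lambda e^{-i},\qquad0\le i\le\lambda .
\end{equation}

\textbf{Step 1: a weighted tail bound.} Let $0\le k<m$, let $w\ge0$ be bounded and $\cF_k$-measurable, and let $\Gamma$ be a number such that
\begin{equation}\label{equ:Gamma}
\sum_{l=k+1}^m\E[wU_l]\le\Gamma,\qquad\sum_{l=k+1}^m\E[wU_l;U_l>2q_i]\le\Gamma e^{-i}\quad(0\le i\le\lambda).
\end{equation}
We claim that
\begin{equation}\label{equ:weighted}
\E[w;M_m-M_k>2u]\le2\Gamma e^{-\lambda}/u .
\end{equation}
We use Lindley's queueing recursion \cite{Lin52}. Set $A_k=0$ and $A_l=(A_{l-1}-s/\theta)_++U_l$ for $k<l\le m$. For $t\ge0$,
\[
(A_l-t)_+\le(A_{l-1}-t)_+-\frac s\theta\one_{\{A_{l-1}>t+s/\theta\}}+U_l\one_{\{A_l>t\}} .
\]
Summation over $l$ yields
\begin{equation}\label{equ:flow}
\E[w(A_m-t)_+]+\frac s\theta\sum_{l=k+1}^m\E[w;A_{l-1}>t+s/\theta]\le G(t),
\end{equation}
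where $G(t)=\sum_{l=k+1}^m\E[wU_l;A_l>t]$.

If $A_l>t+2q_i$ and $U_l\le2q_i$, then $A_{l-1}>t+s/\theta$, and in particular $l-1>k$. Conditioning on $\cF_{l-1}$ and using \eqref{equ:flow}, we get
\[
G(t+2q_i)\le\Gamma e^{-i}+\sum_{l=k+2}^m\E[w(s+\theta U_{l-1});A_{l-1}>t+s/\theta]\le\Gamma e^{-i}+2\theta G(t).
\]
As $G(0)\le\Gamma$ and $2e\theta\le1/2$, induction gives $G(2h_i)\le2\Gamma e^{-i}$ for $i\le\lambda$. Finally $A_m\ge M_m-M_k-sm/\theta$, so \eqref{equ:flow} shows that $\E[w(M_m-M_k-u)_+]\le2\Gamma e^{-\lambda}$. This implies \eqref{equ:weighted}.

\textbf{Step 2: the sum up to time $k$.} We may apply \eqref{equ:weighted} with $k=0$, $w=1$ and $\Gamma=4mq_\lambda$. This gives $s\,\PP[M_m>2u]\le8\theta T_\lambda\le T_\lambda$. For $-1\le i\le\lambda$ let
\[
x_i=\max_k\E[U_k;M_k>2u+2h_i].
\]
If $M_k>2u+2h_i$ and $U_k\le2q_i$, then $k\ge2$ and $M_{k-1}>2u+2h_{i-1}$. By \eqref{equ:large_values} and conditioning on $\cF_{k-1}$,
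\[
x_i\le4q_\lambda e^{-i}+s\,\PP[M_m>2u]+\theta x_{i-1}\le5q_\lambda e^{-i}+\theta x_{i-1} .
\]
Since $x_{-1}\le2s$, induction gives $x_i\le10q_\lambda e^{-i}$. Thus $\E[U_k;M_k>3u]\le x_\lambda\le10T_\lambda$.

\textbf{Step 3: the sum after time $k$.} Fix $1\le k<m$, put $w=U_k\one_{\{U_k\le2q_\lambda\}}$, and let $i\le\lambda$. For $1\le l\le\lambda$ we split according to whether $U_k\le2q_{\lambda-l}$, and condition on $\cF_k$ if this fails:
\begin{align*}
\E[w(U_{k+l}-q_i)_+]&\le4q_{\lambda-l}T_i+\E[w(T_i+\theta^lU_k);U_k>2q_{\lambda-l}]\\
&\le(4q_{\lambda-l}+2s)T_i+8(e\theta)^lq_\lambda T_\lambda .
\end{align*}
For $l>\lambda$, conditioning on $\cF_k$ gives the bound $2sT_i+4\theta^lq_\lambda s\le2sT_i+4(e\theta)^lq_\lambda T_\lambda$. Hence
\[
\sum_{l=1}^{m-k}\E[w(U_{k+l}-q_i)_+]\lesssim(h_\lambda+sm)T_i+q_\lambda T_\lambda\lesssim uq_\lambda e^{-i} .
\]
Also $\sum_l\E[wU_{k+l}]\le2s^2m+4sq_\lambda\lesssim uq_\lambda$. So \eqref{equ:Gamma} holds with $\Gamma\lesssim uq_\lambda$, and \eqref{equ:weighted} gives $\E[w;M_m-M_k>2u]\lesssim T_\lambda$. For $k=m$ this expectation vanishes. Altogether,
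\[
\E[U_k;M_m>5u]\le\E[U_k;M_k>3u]+\E[U_k;U_k>2q_\lambda]+\E[w;M_m-M_k>2u]\lesssim T_\lambda .\qedhere
\]
\end{proof}

\subsection{Induction over scales}

From now on $q_i$, $T_i$ and $h_i$ are again those of Section~\ref{subsec:dominating}.

\begin{proof}[Proof of Theorem~\ref{thm:martingale}]
\textbf{Step 1: the scales.} Let $L_0=12$, and let $L_{j+1}$ be the least integer $L\ge2L_j$ with $q_L\ge2q_{L_j}$. If there is no such integer, the sequence ends at $j$. Set
\[
\rho_j=2q_{L_j},\qquad m_j=2^{j+4}L_j,\qquad g_0=0,\qquad g_{j+1}=4L_j .
\]
These will be truncation levels, block periods and gap lengths. If $L_{j+1}>2L_j$, then minimality and Lemma~\ref{lem:q} give $q_{L_{j+1}}\le2eq_{L_j}$. Consequently
\begin{equation}\label{equ:scales}
q_{L_j}\ge2^js,\qquad m_j\le2L_j^2,\qquad g_j\le2L_j,\qquad q_{2L_j}\le\rho_{j+1}\le4eq_{2L_j} .
\end{equation}

Next we share the law of $J$ among the scales. Put $\omega_j(x)=(L_j/x)\one_{\{x>L_j/4\}}$. Since $L_{j+1}\ge2L_j$, we have $\sum_j\omega_j\le8$. We can therefore attach to each $\zeta_k$ a label $\chi_k\in\N_0\cup\{\infty\}$ with $\PP[\chi_k=j\mid\zeta_k]=\omega_j(\zeta_k)/8$ for every scale $j$, in such a way that the pairs $(\zeta_k,\chi_k)$ are iid and independent of the signs. Then $p_j=\PP[\chi_k=j]\le\frac12e^{-L_j/4}$. With a universal constant $c$ to be chosen in Step~6, define
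\[
W^j_k=\sigma_k\big(\rho_0+cJ_k\one_{\{\chi_k<j\}}\big).
\]
Finally, let $K_0=1$ and
\[
K_{j+1}=K_j\,(1-p_j)^{-m_j}\,(1-2^{-j-2})^{-1}.
\]
As $\sum_jm_jp_j\le\sum_{L\in\N}L^2e^{-L/4}$, the numbers $K_j$ are bounded by a universal constant.

\textbf{Step 2: the induction claim.} For integers $a<k$ define the truncated and stopped differences
\[
D^{a,j}_k=D_k\,\one_{\{|D_k|\le\rho_j\}}\,\one_{\{V_i\le\rho_j\text{ for all }a\le i<k\}} .
\]
By conditional symmetry these are martingale differences. We claim that for every scale $j$ and every $a\in\Z$,
\begin{equation}\label{equ:induction}
(D^{a,j}_k)_{k>a+g_j}\preceq K_j(W^j_k)_{k>a+g_j}\quad\text{given }\cF_a,
\end{equation}
where only indices $1\le k\le n$ are considered.

This implies the theorem. Indeed, $s\sigma_k=\E[\sigma_kJ_k\mid\sigma_k]$ and $\rho_0\le2e^{12}s$, so $W^j\preceq(2e^{12}+c)(\sigma_kJ_k)_k$ by Lemma~\ref{lem:order}. Take $a=-g_j$. If there are infinitely many scales, then $D^{a,j}\to D$ in $L^1$ as $j\to\infty$. If the scales end at $j$, then $Q(i)\le q_i<\rho_j$ for all $i$, so $\beta(\rho_j)=0$. In that case \eqref{equ:forgetting} with $k=0$ shows that all $V_i\le\rho_j$, whence $D^{a,j}=D$.

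For $j=0$ the claim follows from Lemma~\ref{lem:order}(iii), because a centred variable bounded by $\rho_0$ is dominated by $\rho_0\sigma$. We now assume \eqref{equ:induction} for $j$ and prove it for $j+1$. Fix $a$ and abbreviate $L=L_j$, $m=m_j$ and $g=g_{j+1}=4L$.

\textbf{Step 3: reduction to one block.} For $z\in\{0,\dots,m-1\}$, let $\mathcal I_z$ be the set of those $k\in\{1,\dots,n\}$ for which $k>a+g$ and the residue of $k-z$ modulo $m$ is at least $g$. Each relevant index lies in a fraction $1-g/m=1-2^{-j-2}$ of these sets. So, on the indices $k>a+g$,
\[
D^{a,j+1}=\frac1{1-2^{-j-2}}\cdot\frac1m\sum_{z=0}^{m-1}D^{a,j+1}\one_{\mathcal I_z} .
\]
Let $I$ be a maximal interval of $\mathcal I_z$, and put $b=\min I-g-1$. Then $b\ge a$ and $I\subseteq(b+g,b+m]$, and all earlier intervals of $\mathcal I_z$ end by time $b$. By Lemma~\ref{lem:order}(ii)--(iv) it suffices to show that
\begin{equation}\label{equ:one_block}
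v:=(D_k^{a,j+1})_{k\in I}\preceq K_j(1-p_j)^{-m}\,W_I^{j+1}\quad\text{given }\cF_b,
\end{equation}
where $W^{j+1}_I=(W^{j+1}_k)_{k\in I}$.

If $V_b>\rho_{j+1}$, then $v=0$ and there is nothing to prove. For the rest of the proof we work conditionally on $\cF_b$, on the event $\{V_b\le\rho_{j+1}\}$, and suppress this in the notation. Put $b'=b+2L$. By \eqref{equ:scales} and $q_{2L}\le e^{2L}s$ we have $\theta^{2L}\rho_{j+1}\le se^{-2L}$. Therefore \eqref{equ:forgetting} gives
\begin{equation}\label{equ:warm}
\E V_k\le2s,\qquad\E(V_k-q_i)_+\le2T_i\qquad\text{for }k\ge b',\ 0\le i\le2L .
\end{equation}
Consider the rare event $R=\{V_k>\rho_j\text{ for some }b'\le k\le b+m\}$. Markov's inequality and \eqref{equ:warm} with $i=L$ yield
\begin{equation}\label{equ:rare}
\PP[R]\le2me^{-L}\le4L^2e^{-L} .
\end{equation}
Both sides of \eqref{equ:one_block} are centred, so we may fix a Lipschitz convex $F\colon\R^I\to\R$ with $F\ge0=F(0)$.

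\textbf{Step 4: an upper bound for $\E F(v)$.} Outside $R$, the vector $v$ is either zero or equal to $(D^{b',j}_k)_{k\in I}$. Moreover $I\subseteq(b'+g_j,\infty)$. Since $F\ge0=F(0)$, the induction hypothesis at time $b'$ gives
\[
\E[F(v);R^c]\le\E F(K_jW^j_I).
\]

On $R$ we write $v$ as a convex combination of spikes. Let $(\mathbf e_k)$ be the standard basis, $M=\sum_{k\in I}|v_k|$ and $\psi_k(x)=F(x\mathbf e_k)+F(-x\mathbf e_k)$. Each $\psi_k$ is convex and non-negative with $\psi_k(0)=0$. Hence $\psi_k(x)=\int_{[0,\infty)}(x-t)_+\,\mu_k(\d t)$ for $x\ge0$, with some measure $\mu_k$. If $M>0$, then by convexity
\[
F(v)\le\sum_{k\in I}\frac{|v_k|}M\psi_k(M)\le\sum_{k\in I}\int|v_k|\one_{\{M>t\}}\,\mu_k(\d t).
\]
In Step~6 we show that, for all $k\in I$ and $t\ge0$,
\begin{equation}\label{equ:spike}
\varphi_k(t):=\E\big[|v_k|\,;\,R\cap\{M>t\}\big]\le\tfrac1{16}\E[\omega_j(\zeta)(cJ-t)_+].
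\end{equation}
Integrating this with respect to $\mu_k$, we obtain
\begin{equation}\label{equ:upper}
\E F(v)\le\E F(K_jW_I^j)+\tfrac1{16}\sum_{k\in I}\E[\omega_j(\zeta)\psi_k(cJ)].
\end{equation}

\textbf{Step 5: a lower bound for the independent sequence.} We keep only the events on which at most one index in $I$ has label $j$.

If no index has label $j$, then $W_I^{j+1}=W_I^j$. Conditioning on $\chi_k\ne j$ makes $|W^j_k|$ stochastically larger, because $|W^j_k|$ takes its smallest value $\rho_0$ when $\chi_k=j$. By Lemma~\ref{lem:order}(iv), this event contributes at least $(1-p_j)^m\,\E F(K_jW_I^j)$ to $\E F(K_jW_I^{j+1})$.

If $k$ is the only index with label $j$, we average out the other signs by Jensen's inequality. This event then contributes at least
\[
(1-p_j)^m\,\E\big[\tfrac12\psi_k(cJ_k);\chi_k=j\big]=\tfrac1{16}(1-p_j)^m\,\E[\omega_j(\zeta)\psi_k(cJ)].
\]
Comparing with \eqref{equ:upper} and using Lemma~\ref{lem:order}(v), we get
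\[
\E F(v)\le(1-p_j)^{-m}\,\E F(K_jW_I^{j+1})\le\E F\big(K_j(1-p_j)^{-m}W_I^{j+1}\big),
\]
which is \eqref{equ:one_block}.

\textbf{Step 6: proof of \eqref{equ:spike}.} Let $\lambda_0=\lceil L/4\rceil\ge3$. By \eqref{equ:warm} and \eqref{equ:rare},
\begin{equation}\label{equ:phi_zero}
\varphi_k(0)\le q_{\lambda_0}\PP[R]+\E(V_k-q_{\lambda_0})_+\lesssim T_{\lambda_0} .
\end{equation}
For larger $t$ we apply Lemma~\ref{lem:block} to
\[
U_k=\min\{V_k,\rho_{j+1}\}\,\one_{\{V_i\le\rho_{j+1}\text{ for all }a\le i<k\}}\ge|v_k|,\qquad k\in I,
\]
with the sequence given by $\tilde q_i=q_i$ for $i\le2L$ and $\tilde q_i=\rho_{j+1}$ for $i>2L$. Let us check its hypotheses. For $i>2L$ they are trivial, since $U_k\le\tilde q_i$. The other unconditional bounds follow from \eqref{equ:warm}. The conditional bounds follow from \eqref{equ:forgetting}, because on the $\cF_k$-measurable event $\{U_k\ne V_k\}$ all later $U_{k+l}$ vanish.

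Let $\tilde h_i$ and $\tilde T_i$ be formed from $(\tilde q_i)$. By \eqref{equ:scales} we have $\tilde q_i\lesssim q_{\min\{i,2L\}}$. Let $\lambda\ge\lambda_0$ be an integer. If $j\ge3$, then $\lambda/2\ge L/8\ge L_{j-3}$. So $q_{\lceil\lambda/2\rceil}\ge2^{j-3}s$ for every $j$, and
\[
h_\lambda\ge\tfrac\lambda2\,q_{\lceil\lambda/2\rceil}\ge2^{j-6}Ls=2^{-10}ms .
\]
We distinguish two cases.
\begin{itemize}
\item If $\lambda\le4L$, we use the lemma with index $\lambda$. Here $\tilde h_\lambda\lesssim h_\lambda$ and $\tilde T_\lambda\lesssim T_\lambda$.
\item If $\lambda>4L$, we use it with index $2\lambda$. Here $\tilde h_{2\lambda}\lesssim\lambda q_{2L}\lesssim h_\lambda$ and $\tilde T_{2\lambda}\lesssim e^{-\lambda}T_\lambda$.
\end{itemize}
In both cases $\varphi_k(c_1h_\lambda)\lesssim(L/\lambda)T_\lambda$, with a universal constant $c_1$.

Recall \eqref{equ:phi_zero}, that $\varphi_k$ is non-increasing, and that $h_{\lambda+1}\le4h_\lambda$. It follows that there is a universal $c_2$ with the following property. For every $t\ge0$, some integer $\lambda\ge\lambda_0$ satisfies
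\[
t\le4c_1h_\lambda\qquad\text{and}\qquad\varphi_k(t)\le c_2(L/\lambda)T_\lambda .
\]
Put $c'=\max\{4c_1,64c_2\}$ and $c=12c'$. Since $\omega_j\ge L/(4\lambda)$ on $(\lambda,4\lambda]$, inequality \eqref{equ:J_lower} gives
\[
\tfrac1{16}\E[\omega_j(\zeta)(cJ-t)_+]\ge\tfrac{c'}{16}\E[\omega_j(\zeta)(12J-h_\lambda)_+]\ge\frac{c'L}{64\lambda}T_\lambda\ge\varphi_k(t).
\]
This proves \eqref{equ:spike} and completes the induction.
\end{proof}

\section{Pathwise domination of contractive chains}\label{sec:main}

In this section $\xi$ is a profile of $\pi$.

\subsection{Strongly contractive chains}

To apply Theorem~\ref{thm:martingale} we need a process $(V_k)$ as in \eqref{equ:forgetting}. The eccentricity is the obvious candidate, but it grows with the dimension. We construct a smaller function by a backward recursion. Fix a universal $\eta\in(0,1/2]$ such that
\begin{equation}\label{equ:eta}
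2\sum_{l=1}^\infty(8l+1)(2\eta/\theta)^l\le1 .
\end{equation}

\begin{prop}\label{prop:strong}
Let $X_1,\dots,X_n$ be a possibly inhomogeneous Markov chain with $X_1\sim\pi$. Assume that each of its kernels leaves $\pi$ invariant and has $\tau\le\eta$. If $\norm{f_k}_d\le1$ and $\pi(f_k)=0$ for all $k$, then
\[
(f_k(X_k))_{k=1}^n\preceq K(\sigma_kJ_k)_{k=1}^n
\]
with a universal constant $K$.
\end{prop}

\begin{proof}
Let $P_{k,k+l}$ be the kernel from time $k$ to time $k+l$, so that $\tau(P_{k,k+l})\le\eta^l$. Let $\mathcal G_k$ be generated by $X_1,\dots,X_k$, with $\mathcal G_0$ trivial. Then
\[
f_k(X_k)=\sum_{l=0}^{k-1}\big(\E[f_k(X_k)\mid\mathcal G_{k-l}]-\E[f_k(X_k)\mid\mathcal G_{k-l-1}]\big).
\]
For fixed $l$, the summands form a shifted copy of $\eta^l(\Delta_k)_k$, where
\[
\Delta_k=g_k(X_k)-\E[g_k(X_k)\mid\mathcal G_{k-1}]
\]
and $g_k=\eta^{-l}P_{k,k+l}f_{k+l}$ is centred and $1$-Lipschitz. By Lemma~\ref{lem:order}(ii) and (iv), it suffices to dominate $(\Delta_k)_{k=1}^n$ for arbitrary centred $1$-Lipschitz functions $g_k$.

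\textbf{Step 1: the majorants.} Let $\beta_5(r)=\E(5\xi-r)_+$, and choose $0=t_0<t_1<\cdots$ with $\beta_5(t_i)=5s2^{-i}$. For $k=n,n-1,\dots,1$ define $w_{k,i}=(v_k-t_i)_+$, where
\[
v_k=s+|g_k|+\sum_{l=1}^{n-k}(2/\theta)^l\sum_{i=0}^{8l}\big|P_{k,k+l}w_{k+l,i}-\pi(w_{k+l,i})\big| .
\]
By \eqref{equ:profile}, every Lipschitz $g$ satisfies $\pi(|g-\pi(g)|)\le s\norm g_d$. Backward induction and \eqref{equ:eta} therefore give $\norm{v_k}_d\le2$ and $\pi(v_k)\le3s$. Using \eqref{equ:profile} again, and then Jensen's inequality, we get
\begin{equation}\label{equ:v_tail}
\pi((v_k-r)_+)\le\E(3s+2\xi-r)_+\le\beta_5(r),\qquad r\ge0 .
\end{equation}
Given $r\ge0$ and $1\le l\le n-k$, let $i$ be the largest index in $\{0,\dots,8l\}$ with $t_i\le r$. Then
\[
P_{k,k+l}(v_{k+l}-r)_+\le P_{k,k+l}w_{k+l,i}\le\beta_5(t_i)+(\theta/2)^l(v_k-s).
\]
If $i<8l$, then $\beta_5(t_i)=2\beta_5(t_{i+1})\le2\beta_5(r)$. If $i=8l$, then $\beta_5(t_i)\le(\theta/2)^ls$. Since $2\beta_5(r)\le\E(10\xi-r)_+$, in both cases
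\begin{equation}\label{equ:v_drift}
P_{k,k+l}(v_{k+l}-r)_+\le\E(10\xi-r)_++(\theta/2)^lv_k .
\end{equation}

\textbf{Step 2: symmetrisation.} We use a tangent sequence, see \cite{KW92}. Given the whole chain, draw independently $X_1'\sim\pi$ and $X'_k\sim P_{k-1,k}(X_{k-1},\cdot)$ for $k\ge2$. Let $\cF_k$ be generated by the pairs $(X_i,X'_i)$ with $i\le k$, and put
\[
D_k=\frac{g_k(X_k)-g_k(X'_k)}2,\qquad V_k=\frac{v_k(X_k)+v_k(X_k')}2 .
\]
Extend both sequences by zero to $\Z$. Given $\cF_{k-1}$, the states $X_k$ and $X'_k$ are iid, so $D_k$ is conditionally symmetric. Also $|D_k|\le V_k$.

For $k\ge1$, both $X_{k+l}$ and $X'_{k+l}$ have conditional law $P_{k,k+l}(X_k,\cdot)$ given $\cF_k$. Thus \eqref{equ:v_drift} implies \eqref{equ:forgetting} with $10\xi$ in place of $\xi$. For $k\le0$ the same follows from \eqref{equ:v_tail}. Theorem~\ref{thm:martingale} now dominates $(D_k)$ by a universal multiple of $(\sigma_kJ_k)$. Since $\Delta_k=2\,\E[D_k\mid\mathcal G_n]$, the proof is complete.
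\end{proof}

\subsection{The main result}

For $F\colon\R^n\to\R$, let $\operatorname{Lip}(F)$ be its Lipschitz constant with respect to the $\ell^1$-norm.

\begin{thm}\label{thm:main}
There is a universal constant $K$ with the following property. Let $(X_n)_{n\in\N}$ be Wasserstein contractive with contraction time $\Lambda$, let $\xi$ be a profile of $\pi$, and let $(Z_k)$ be the iid sequence \eqref{equ:Z}. Let $Y_k=f_k(X_k)-\pi(f_k)$, where $\norm{f_k}_d\le1$. Then, for every $n\in\N$ and every convex $F\colon\R^n\to\R$,
\begin{equation}\label{equ:main_stationary}
\E_\pi F(Y_1,\dots,Y_n)\le\E F(KZ_1,\dots,KZ_n).
\end{equation}
If also $\operatorname{Lip}(F)<\infty$, then for every initial distribution $\nu$ with $\cW(\nu,\pi)<\infty$,
\begin{equation}\label{equ:main_cold}
\E_\nu F(Y_1,\dots,Y_n)\le\E F(KZ_1,\dots,KZ_n)+2\Lambda\,\cW(\nu,\pi)\operatorname{Lip}(F).
\end{equation}
\end{thm}

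We record two consequences first, and prove them after the theorem.

\begin{cor}\label{cor:coupling}
In the setting of Theorem~\ref{thm:main}, the stationary chain and the iid sequence $(Z_k)$ can be defined on one probability space so that
\[
Y_k=K\,\E[Z_k\mid X_1,X_2,\dots]\qquad\text{for all }k\in\N .
\]
\end{cor}

\begin{cor}\label{cor:weights}
In the setting of Theorem~\ref{thm:main}, let $\mathcal A$ be a countable family of finitely supported real sequences. Let $\Psi\colon[0,\infty)\to[0,\infty)$ be convex and non-decreasing. Then
\[
\E_\pi\Psi\Big(\sup_{a\in\mathcal A}\Big|\sum_ka_kY_k\Big|\Big)\le\E\Psi\Big(K\sup_{a\in\mathcal A}\Big|\sum_ka_kZ_k\Big|\Big).
\]
In particular, for every $N\in\N$ and every positive sequence $(r_n)$,
\[
\E_\pi\Psi\Big(\sup_{n\ge N}\frac{|S_n|}{nr_n}\Big)\le\E\Psi\Big(K\sup_{n\ge N}\frac{|Z_1+\dots+Z_n|}{nr_n}\Big).
\]
\end{cor}

No loss depends on the size or structure of $\mathcal A$. The family may consist of averages over all time windows, which covers a burn-in and a stopping time chosen after seeing the run. It may also consist of Fourier weights, or describe the norm of $\sum_k a_kY_k$ for vectors or matrices $a_k$.

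\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m=\lceil\Lambda/\sqrt\eta\,\rceil$. By \eqref{equ:tau_decay}, $\tau(P^l)\le\eta$ for all $l\ge m$. Adding dummy coordinates, we may assume that $2m$ divides $n$. Cut $\{1,\dots,n\}$ into consecutive blocks of length $m$. Write $Y=Y^{\rm odd}+Y^{\rm even}$, where the two vectors are supported on the odd and on the even blocks.

Choose a time $t_b$ uniformly in each odd block $b$, independently of each other and of the chain. Then
\begin{equation}\label{equ:thinning}
Y^{\rm odd}=\E\Big[m\sum_{b\text{ odd}}Y_{t_b}\mathbf e_{t_b}\,\Big|\,X_1,\dots,X_n\Big].
\end{equation}
Consecutive chosen times are more than $m$ apart. Under $\PP_\pi$ and given these times, the chain $(X_{t_b})_b$ therefore satisfies the assumptions of Proposition~\ref{prop:strong}. With $K'$ the constant of that proposition,
\[
Y^{\rm odd}\preceq K'm\sum_{b\text{ odd}}\sigma_bJ_b\mathbf e_{t_b} .
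\]

We compare this with $(Z_k)$ block by block. With probability $\gamma=1-(1-1/\Lambda)^m\ge1/2$, block $b$ contains an index with $B_k=1$. If so, select one such index uniformly at random, and otherwise select nothing. The selected index is uniform on the block. Averaging over the signs of all other indices, and then over whether an index was selected, shows that
\[
\gamma\Lambda\,\sigma_bJ_b\mathbf e_{t_b}\preceq\sum_{k\text{ in block }b}Z_k\mathbf e_k .
\]
By Lemma~\ref{lem:order}(iii) and (iv), $Y^{\rm odd}\preceq(2K'm/\Lambda)Z$. The same holds for $Y^{\rm even}$. Since $m\lesssim\Lambda$, Lemma~\ref{lem:order}(ii) gives \eqref{equ:main_stationary}.

For \eqref{equ:main_cold} we start from $F(Y)\le\frac12F(2Y^{\rm odd})+\frac12F(2Y^{\rm even})$ and again use \eqref{equ:thinning}. Fix the times $t_b$ and set
\[
G(x)=\E\Big[\tfrac12F\Big(2m\sum_{b\text{ odd}}Y_{t_b}\mathbf e_{t_b}\Big)\,\Big|\,X_{t_1}=x\Big].
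\]
The integrand is $m\operatorname{Lip}(F)$-Lipschitz in each of the states $X_{t_b}$. Integrating them out from last to first gives
\[
\norm G_d\le m\operatorname{Lip}(F)(1+\eta+\eta^2+\cdots)\le2m\operatorname{Lip}(F).
\]
So replacing $\pi$ by $\nu$ changes the expectation by at most $2m\operatorname{Lip}(F)\tau(P^{t_1-1})\cW(\nu,\pi)$. Average this over $t_1$, and add the corresponding term for the even blocks. The total is at most
\[
2\operatorname{Lip}(F)\,\cW(\nu,\pi)\sum_{l=0}^{2m-1}\tau(P^l).
\]
The stationary expectations were bounded above, so \eqref{equ:main_cold} follows.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:coupling} and \ref{cor:weights}]
Strassen's theorem \cite{Str65} states that $U\preceq W$ in $\R^n$ if and only if there is a coupling with $U=\E[W\mid U]$. Apply it for each $n$, and extend the result to a coupling of the two infinite sequences. These couplings have fixed marginals, so they have a weak limit point. For bounded continuous $\phi$, the identities $\E[(KZ_k-Y_k)\phi(Y_1,\dots,Y_i)]=0$ pass to the limit by uniform integrability. Hence $Y_k=K\,\E[Z_k\mid Y]$. Finally, draw $X$ from its conditional law given $Y$, conditionally independently of $Z$. This proves Corollary~\ref{cor:coupling}.

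For finite $\mathcal A$, Corollary~\ref{cor:weights} is a special case of \eqref{equ:main_stationary}. The general case follows by monotone convergence.
\end{proof}

\begin{rem}[Spectral gaps]\label{rem:gap}
The proof of \eqref{equ:main_stationary} uses only four properties of the semi-norm $\norm\cdot_d$. It vanishes on constants, it does not increase under $g\mapsto|g|$ or $g\mapsto(g-t)_+$, its unit ball satisfies \eqref{equ:profile}, and the operator norms of the powers $P^l$ sum to at most $\Lambda$.

Suppose now that $\gamma=\norm P_{L^2_0(\pi)\to L^2_0(\pi)}<1$, where $L^2_0(\pi)$ is the space of centred functions. Let $p>2$ and consider the semi-norm $2\inf_{c\in\R}\norm{g-c}_{L^p(\pi)}$. On its unit ball we have $\pi(|g-\pi(g)|>t)\le t^{-p}$. By interpolation, $\norm{P^lg-\pi(g)}_{L^p(\pi)}\le4\gamma^{2l/p}\norm g_{L^p(\pi)}$, see \cite[Proposition 3.17]{Rud12}. We may therefore take $\Lambda=2p/(1-\gamma)$. Hence \eqref{equ:main_stationary} holds whenever $\norm{f_k}_{L^p(\pi)}\le1/2$, with the profile in \eqref{equ:pareto} below. So does Theorem~\ref{thm:rates}(i) with $\nu=\pi$.
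\end{rem}

\subsection{Sharpness}

The \emph{lazy sampler} has the kernel $P(x,\cdot)=(1-1/\Lambda)\delta_x+\pi/\Lambda$. It satisfies $\tau(P^l)\le(1-1/\Lambda)^l$, so $\Lambda$ is a contraction time. Its asymptotic variance is $(2\Lambda-1)\operatorname{Var}_\pi(f)$. Hence the linear dependence on $\Lambda$ in $\E Z_1^2\le4\Lambda\E\xi^2$ cannot be improved.

For polynomial tails, sharpness is shown in Theorem~\ref{thm:rates}(ii). For lighter tails, $J$ is heavier tailed than $\xi$. The next result shows that the exponent $\alpha/(1+\alpha)$ is the right one.

\begin{prop}\label{prop:weibull}
Let $\alpha>0$ and let $\pi$ be the law of $\sigma\zeta^{1/\alpha}$ on $\R$. Let $(X_k)$ be the stationary lazy sampler with $\Lambda=2$. If $(W_k)$ is iid and $(X_k)_{k\le n}\preceq(W_k)_{k\le n}$ for all $n$, then $\E\exp(|W_1|^\gamma)=\infty$ for every $\gamma>\alpha/(1+\alpha)$.
\end{prop}

\begin{proof}
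We may assume $\gamma\le1$. Let $t=n^{1+1/\alpha}$. With probability at least $(2e)^{-n}$, the chain starts above $n^{1/\alpha}$ and stays at that point until time $n$. Thus $\E(X_1+\dots+X_n-t/2)_+\ge(2e)^{-n}t/2$.

Suppose that $A=\E\exp(|W_1|^\gamma)<\infty$. Then $\PP[W_1+\dots+W_n>y]\le A^ne^{-y^\gamma}$ for $y>0$, so that
\[
\E(W_1+\dots+W_n-t/2)_+\le A^n\int_{t/2}^\infty e^{-y^\gamma}\d y .
\]
Since $t^\gamma/n\to\infty$, this contradicts the lower bound for large $n$.
\end{proof}

\section{Pathwise stability}\label{sec:stability}

\subsection{Optimal rates and the median trick}

Fix $p>2$. In this subsection all constants may depend on $p$, but on nothing else. Let $\mathfrak C(p,\Lambda)$ be the class of Wasserstein contractive chains with contraction time $\Lambda$ such that
\[
\pi(|g-\pi(g)|>t)\le t^{-p}\qquad\text{for all }t>0\text{ and }\norm g_d\le1 .
\]
If $\varepsilon_p<\infty$, as assumed in \cite{Hof26}, then this holds after dividing $d$ by $\varepsilon_p$. A profile for the whole class is
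\begin{equation}\label{equ:pareto}
\xi=e^{\zeta/p}+\sqrt{p/(p-2)},\qquad\text{for which}\quad J\lesssim e^{\zeta/p} .
\end{equation}

Let $\ell=2\kappa-1$ be odd, and let $M_{n,\ell}f$ be the median of $\ell$ independent copies of $\frac1n\sum_{k=1}^nf(X_k)$, compare \cite{NP09,Hof26}. The case $\ell=1$ is the ergodic average. For $n\ge N\ge\Lambda$ and $0<\delta\le e^{-\ell}$ define
\[
r_n^*=\sqrt{\frac\Lambda n}\left(\sqrt{\frac{\log(1/\delta)+\log\log(en/N)}\ell}+\delta^{-1/(p\kappa)}\Big(\frac\Lambda N\Big)^{1/2-1/p}\right).
\]

\begin{thm}\label{thm:rates}
There are constants $C_p,c_p>0$ such that the following holds.
\begin{itemize}
\item[(i)] For every chain in $\mathfrak C(p,\Lambda)$, every $\nu$ and every $f$ with $\norm f_d\le1$, with $\PP_\nu$-probability at least $1-\delta$,
\[
|M_{n,\ell}f-\pi(f)|\le C_p\Big(r_n^*+\frac{\Lambda\cW(\nu,\pi)}{\delta^{1/\kappa}\sqrt{nN}}\Big)\qquad\text{for all }n\ge N .
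\]
\item[(ii)] Let $\delta\le c_p^\ell$, and let $\sqrt n\,r_n$ be positive and non-decreasing. Suppose that
\[
\PP_\pi[\,\forall n\ge N\colon|M_{n,\ell}f-\pi(f)|\le r_n]\ge1-\delta
\]
for every chain in $\mathfrak C(p,\Lambda)$ and every $f$ with $\norm f_d\le1$. Then $r_n\ge c_pr_n^*$ for all $n\ge N$.
\end{itemize}
\end{thm}

Thus, among rates for which $\sqrt n\,r_n$ is non-decreasing, there is a pointwise smallest one up to constants. For $\ell=1$, a stationary start and large $N$, the rate $\log(n)/\sqrt n$ fails with probability at most $N^{1-p/2}$, in place of the bound $c/\log(N)$ of \cite{Hof26}. The theorem also shows what the median achieves. The first term of $r_n^*$ is the same as for one run of equal total length, while in the second term $\delta$ is replaced by $\delta^{1/\kappa}$.

\begin{proof}
(i) We use the Fuk--Nagaev inequality \cite{Nag79}. It states that for independent centred variables $W_k$, $t>0$ and $q\ge2$,
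\[
\PP\Big[\Big|\sum_kW_k\Big|>t\Big]\le C_q\sum_k\frac{\E|W_k|^q}{t^q}+2\exp\Big(-\frac{t^2}{C_q\sum_k\E W_k^2}\Big).
\]
By \eqref{equ:pareto} we have $\E Z_1^2\lesssim\Lambda$ and $\PP[|Z_1|>t]\lesssim\Lambda^{p-1}t^{-p}$. Take $W_k=Z_k\one_{\{|Z_k|\le t\}}$ and $q=p+1$. Together with L\'evy's maximal inequality, this gives
\[
\PP\Big[\max_{k\le n}|Z_1+\dots+Z_k|>t\Big]\lesssim e^{-ct^2/(n\Lambda)}+n\Lambda^{p-1}t^{-p}
\]
for some $c>0$. Now apply \eqref{equ:main_cold} to $F(y)=(\max_{k\le n}|y_1+\dots+y_k|-t/2)_+$, integrate the last bound, and use Markov's inequality. With a smaller $c$, we get for $t\ge\sqrt{n\Lambda}$
\begin{equation}\label{equ:FN}
\PP_\nu\Big[\max_{k\le n}|S_k|>t\Big]\lesssim e^{-ct^2/(n\Lambda)}+n\Lambda^{p-1}t^{-p}+\Lambda\cW(\nu,\pi)/t .
\end{equation}

Let $\Phi(n)$ be $n$ times the bound in (i), and note that $\Phi$ is increasing. Put $n_j=2^jN$ and $\delta_j=\PP_\nu[\max_{k\le n_{j+1}}|S_k|>\Phi(n_j)]$. If the bound in (i) fails for some $n\in[n_j,n_{j+1})$, then the event defining $\delta_j$ occurs for at least $\kappa$ of the $\ell$ copies. This has probability at most $\binom\ell\kappa\delta_j^\kappa\le(4\delta_j)^\kappa$.

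Let $a\in(0,1)$. Since $\log(1/\delta)\ge\ell$, inequality \eqref{equ:FN} shows that, for $C_p$ large enough in terms of $a$ and $p$,
\[
4\delta_j\le a\,\delta^{1/\kappa}\max\big\{(1+j\log2)^{-2/\kappa},\,2^{-j(p/2-1)},\,2^{-j/2}\big\}.
\]
Hence $\sum_j(4\delta_j)^\kappa\lesssim a\delta$, which is at most $\delta$ for small $a$.

(ii) We use the lazy sampler on $\R$ with $f(x)=x$. Its target is either a centred Gaussian or the law of a multiple of $\sigma e^{\zeta/p}$. If the scale is a small enough constant, both chains lie in $\mathfrak C(p,\Lambda)$. The path consists of holding periods, each beginning with a fresh sample from $\pi$. Write $r_n=y_n\sqrt{\Lambda/n}$, so that $y_n$ is non-decreasing. Below, $c$ and $C$ denote positive constants which may change.

\emph{Gaussian target.} Fix $n\ge N$ and put $I=1+\lfloor\log_2(n/N)\rfloor$. Let $n_0=0$ and $n_i=2^{i-1}N$ for $1\le i\le I$. Let $\Sigma_i$ be the contribution to $S_{n_i}$ of the holding periods which begin in $(n_{i-1},n_i]$. These variables are independent.

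The interval $(n_{i-1},n_i]$ has length at least $\max\{\Lambda,n_i/2\}$. So, with probability at least $c$, one holding period begins in its first half and at most $Cn_i/\Lambda$ begin in all of it. On this event, the Cauchy--Schwarz inequality shows that $\Sigma_i$ is conditionally Gaussian with variance at least $cn_i\Lambda$. Let $A_i$ be the event that $\Sigma_i>y_n\sqrt{n_i\Lambda}$ in each of the first $\kappa$ copies. The $A_i$ are independent, and $\PP_\pi[A_i]\ge(ce^{-Cy_n^2})^\kappa$.

Condition on $i$ being the last index for which $A_i$ occurs. The remainders $S_{n_i}-\Sigma_i$ of these $\kappa$ copies still have independent fair signs. With probability at least $2^{-\kappa}$ they are all non-negative, and then $M_{n_i,\ell}f>r_{n_i}$. Therefore
\[
\delta\ge2^{-\kappa-1}\min\big\{1,\,I(ce^{-Cy_n^2})^\kappa\big\}.
\]
For small $c_p$ this forces $y_n^2\gtrsim\log(I/\delta)/\ell$. As $\log(en/N)\le2I$, this gives the first term of $r_n^*$.

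\emph{Polynomial target.} Count the holding periods which spend at least $\Lambda/2$ steps in $\{1,\dots,N\}$. Their expected number is at least $N/(4\Lambda)$, and their number never exceeds $2N/\Lambda$. So, with probability at least $c$, there are at least $N/(8\Lambda)$ of them.

Given the holding periods, their contributions to $S_N$ are independent and symmetric. For such variables $W_k$, L\'evy's inequality gives $\PP[\sum_kW_k>t]\ge\frac14\PP[\max_k|W_k|>t]$. Hence
\[
\PP_\pi[S_N>t]\ge c\min\{1,N\Lambda^{p-1}t^{-p}\}.
\]
Take $t=y_N\sqrt{N\Lambda}$ and require this event in $\kappa$ copies. We obtain
\[
\delta^{1/\kappa}\ge c\min\{1,(\Lambda/N)^{p/2-1}y_N^{-p}\}.
\]
For small $c_p$ it follows that $y_n\ge y_N\gtrsim\delta^{-1/(p\kappa)}(\Lambda/N)^{1/2-1/p}$, which is the second term of $r^*_n$.
\end{proof}

\subsection{Applications}

To apply Theorem~\ref{thm:main} one needs a contraction time and a profile. We consider the three classes of algorithms treated in \cite{Hof26}. Section~2.3 of that paper gives the precise assumptions and the references for the contraction.

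\subsubsection{Uniform ergodicity}

Take $d(x,y)=2\cdot\one_{\{x\ne y\}}$. The constant $\xi=2$ is a profile, so $J=2\zeta$. For all measurable $f_k$ with $|f_k|\le1$, the error sequence is then dominated by a sparse iid sequence of Laplace variables. This covers the uniformly ergodic versions of the independent Metropolis--Hastings algorithm, geodesic slice sampling and stereographic MCMC.

\subsubsection{Drift and minorisation conditions}

Let $V$ be a Lyapunov function for a chain which satisfies drift and minorisation conditions. Under suitable assumptions, examples are the Metropolis adjusted Langevin algorithm and a variant of the No-U-Turn-Sampler. For $p>2$ the chain is contractive with respect to
\[
d(x,y)=\one_{\{x\ne y\}}\big(V(x)^{1/p}+V(y)^{1/p}\big),
\]
and $\varepsilon_p\le2\pi(V)^{1/p}$. After rescaling $d$, Theorems~\ref{thm:main} and \ref{thm:rates}(i) apply to all $f$ bounded by a multiple of $V^{1/p}$. Since $\cW(\delta_x,\pi)=E_1(x)<\infty$, the chain may start at any point. No density $\d\nu/\d\pi$ is needed.

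\subsubsection{Euclidean metric}

Suppose that $\pi$ satisfies a Poincar\'e inequality on $\R^D$ with constant $C_P$. Then Lipschitz functions have exponential tails on the scale $\sqrt{C_P}$, see \cite{Led01}. So a universal multiple of $\sqrt{C_P}(1+\zeta)$ is a profile, whatever the dimension.

For the standard Gaussian target, a universal multiple of $1+\sqrt\zeta$ is a profile. Simple slice sampling then has contraction time $D+1$ by \cite[Theorem 2.1]{NRS21}, and so $\E Z_1^2\lesssim D$. With the same contraction time, the factor $\Lambda^2\varepsilon_p^2$ in the bounds of \cite{Hof26} is of order $D^3$.

\section{Discussion}

For upper bounds on convex functionals of the error path, a Wasserstein contractive chain may be replaced by the iid sequence \eqref{equ:Z}. This gives a pathwise and non-asymptotic meaning to the effective sample size $n/\Lambda$. It also reduces upper bounds for the random constant in \eqref{equ:pathwise} to a problem about independent variables.

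The result determines orders of magnitude. The constant $K$ produced by our proof is very large, and the dominating sequence does not detect that a particular $f$ may have a small asymptotic variance. It would be useful to have a version with a Gaussian part of the exact asymptotic variance, plus a part consisting of rare jumps. We also do not know whether the normalisation \eqref{equ:normalisation}, which is used only in \eqref{equ:J_lower}, can be dropped, so that every integrable profile is allowed.

\end{document}
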